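\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cconv}{\overline{\mathrm{conv}}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\intr}{\mathrm{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\st{\,|\,}

\newenvironment{proof}[1][Proof]{\noindent\emph{#1.}}{\hspace*{\stretch{1}}$\square$\medskip}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\title{Conic Representations of Minimal Sublinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed convex set $K\neq\R^n$ with the origin in its interior is the unit sublevel set of a smallest sublinear function $\rho_K$. Given a full-dimensional, second-order cone representable recession cone, we show that $\rho_K$ always inherits second-order cone representability from $K$ if and only if the extreme rays of the polar cone lie in finitely many subspaces of dimension at most three. We also show that every semialgebraic sublinear function whose unit sublevel set is a second-order cone representable set $K$ as above is the restriction to a hyperplane of some $\rho_L$, with $L$ second-order cone representable.
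\end{abstract}

\section{Introduction}

This note asks whether the smallest sublinear function describing a convex set can be computed by the same kind of conic program as the set itself. A {\em convex neighborhood} will mean a closed convex set $K\subset\R^n$, different from $\R^n$, that has the origin in its interior. We write $\sigma_T(x)=\sup_{y\in T}\ip xy$ for the support function of a set $T$, and
\begin{eqnarray*}
K^*&=&\{y\in\R^n\st \sigma_K(y)\le 1\},\\
\hat K&=&\{y\in K^*\st \ip xy=1\mbox{ for some }x\in K\}.
\end{eqnarray*}
Basu, Cornu\'ejols and Zambelli~\cite{BCZ} proved that the sublinear functions $\sigma:\R^n\to\R$ with $K=\{x\st\sigma(x)\le1\}$ have a smallest member, namely $\rho_K=\sigma_{\hat K}$. The largest is the gauge $\gamma_K=\sigma_{K^*}$. All of them agree outside the recession cone $\rec(K)$, and each satisfies $\rec(K)=\{x\st\sigma(x)\le0\}$.

Throughout, $k\ge2$ is an integer. A convex set is {\em $k$-representable} if it is an affine image of the solution set of finitely many linear matrix inequalities of size at most $k$, and a function is $k$-representable if its epigraph is. The case $k=2$ is second-order cone representability, and {\em semidefinite representable} means $k$-representable for some $k$.

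By conic duality, $\gamma_K$ is $k$-representable exactly when $K$ is. Does the same hold for $\rho_K$? It does for polyhedra. It also does when $\rec(K)$ has empty interior, since then $\rho_K=\gamma_K$. So consider a closed convex cone $R\neq\R^n$ with nonempty interior. Let $\omega(R)$ be the least integer such that the extreme rays of the polar cone $R^*$ lie in finitely many linear subspaces of dimension at most $\omega(R)$.

\begin{theorem}\label{thm:soc}
Let $R\neq\R^n$ be a $2$-representable closed convex cone with nonempty interior. The function $\rho_K$ is $2$-representable for every $2$-representable convex neighborhood $K$ with $\rec(K)=R$ if and only if $\omega(R)\le3$.
\end{theorem}

Products of half-lines and three-dimensional Lorentz cones satisfy the condition, while the Lorentz cone in $\R^n$, $n\ge3$, has $\omega=n$. Hence $\rho_K$ inherits $2$-representability from every $K\subset\R^n$ if and only if $n\le3$. For a concrete failure, take $K$ to be the polar of
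\begin{equation}\label{eq:example}
\{(y_0,y_1,y_2,y_3)\in\R^4_+\st y_1^2\le y_0y_2,\ \ y_2^2\le y_1y_3,\ \ y_0+y_3-\sqrt{y_1y_2}\le1\}.
\end{equation}

Behind Theorem~\ref{thm:soc} is a more general fact. Once the recession cone is fixed, representable sets produce every negative part of $\rho_K$ that semialgebraic sets produce.

\begin{theorem}\label{thm:neg}
Let $K$ be a semialgebraic convex neighborhood with $\rho_K\neq\gamma_K$. If $\rec(K)$ is $k$-representable, there is a $k$-representable convex neighborhood $L$ such that $\rec(L)=\rec(K)$ and $\rho_L=\rho_K$ on $\rec(K)$.
\end{theorem}

With one more variable, the whole function can be prescribed, and it need not be minimal.

\begin{theorem}\label{thm:hyp}
Let $K\subset\R^n$ be a $k$-representable convex neighborhood, and let $\sigma:\R^n\to\R$ be sublinear with $K=\{x\st\sigma(x)\le1\}$. There is a $k$-representable convex neighborhood $L\subset\R^{n+1}$ with $\rho_L(x,0)=\sigma(x)$ for all $x\in\R^n$ if and only if $\sigma$ is semialgebraic.
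\end{theorem}

We deduce Theorem~\ref{thm:soc} from the following bounds on the size of the matrices. Let $d(R)$ be the dimension of the set of unit vectors that span extreme rays of $R^*$.

\begin{theorem}\label{thm:size}
Let $R\neq\R^n$ be a $k$-representable closed convex cone with nonempty interior, let $j=\lfloor\omega(R)/2\rfloor$, and let $\mathcal K$ be the family of $k$-representable convex neighborhoods with recession cone $R$.
\begin{itemize}
\item[(i)] If $d(R)\le1$, then $\rho_K$ is $\max\{k,j+1\}$-representable for all $K\in\mathcal K$.
\item[(ii)] If $j\ge2$, then $\rho_K$ is not $j$-representable for some $K\in\mathcal K$.
\item[(iii)] If $d(R)\ge10$, then $\rho_K$ is not semidefinite representable for some $K\in\mathcal K$.
\end{itemize}
\end{theorem}

Part (iii) applies, with $k=2$, to the Lorentz cone in $\R^{12}$. We do not decide whether semidefinite representability is inherited when $2\le d(R)\le 9$.

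\medskip
The theory of $\rho_K$ was developed further by Zaffaroni~\cite{Zaf} and by Conforti et al.~\cite{CCDLM}. The closest result to ours that we know concerns polytopes. Angulo et al.~\cite[Theorem 9]{AADK} show that deleting one vertex can raise the extension complexity from polynomial to exponential. For a polyhedron $K$ with $\rho_K\ne\gamma_K$, the set $\conv(\hat K)$ arises from $K^*$ by deleting the vertex $0$. In that setting a linear representation always exists and only its size is at stake. Convex semialgebraic sets with no second-order cone representation were found by Fawzi~\cite{Faw}, whose obstruction was generalized by Averkov~\cite{Ave}, and sets with no semidefinite representation were found by Scheiderer~\cite{Sch18}. We use these obstructions as they stand. Our main new tool is Proposition~\ref{prop:ext}, which prescribes an arbitrary bounded semialgebraic function on a dense set of extreme points of a compact representable set, without larger matrices.

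Sections~\ref{sec:neg} and~\ref{sec:hyp} prove Theorems~\ref{thm:neg} and~\ref{thm:hyp}. Section~\ref{sec:size} proves Theorems~\ref{thm:soc} and~\ref{thm:size} and verifies example~\eqref{eq:example}. Section~\ref{sec:cuts} gives a consequence for cutting planes.

\section{Proof of Theorem~\ref{thm:neg}}\label{sec:neg}

We will use the following rules freely (see~\cite[Section 1]{Sch21}). For $k\ge2$, $k$-representability is preserved by affine images and preimages, products, finite intersections and sums, conic hulls, convex hulls of finite unions, and polars. If $T$ is $k$-representable, so is the cone of affine functions nonnegative on $T$, and hence so is $\sigma_T$. The converse holds when $T$ is closed and convex. Representable sets are semialgebraic, and our reference for semialgebraic sets is~\cite{BCR}.

Given a closed convex cone $R\ne\R^n$ with nonempty interior, we fix $x_0\in\intr(R)$ and put
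$$B=\{y\in R^*\st\ip{x_0}y=-1\}.$$
This is a compact convex base of $R^*$. We denote by $X$ its set of extreme points. For a convex neighborhood $K$ we put $C_K=\cconv(\hat K)$. Note that $\sigma_K$ is lower semicontinuous and is at least a positive multiple of the norm. The first lemma is in the spirit of the descriptions of $C_K$ in~\cite{CCDLM,Zaf}.

\begin{lemma}\label{lem:shape}
Let $K$ be a convex neighborhood and $R=\rec(K)$.
\begin{itemize}
\item[(i)] If $\rho_K\ne\gamma_K$, then $R$ has nonempty interior and $\sigma_K$ is bounded on $B$.
\item[(ii)] Suppose that $R$ has nonempty interior and $\sigma_K$ is bounded on $B$. Let $E=\{b/\sigma_K(b)\st b\in X\}$ and $N=\cconv(E)+R^*$. Then $C_K=K^*\cap N$, $N=C_K+R^*$, and
\begin{equation}\label{eq:rho}
\rho_K(x)=\sup_{b\in X}\frac{\ip xb}{\sigma_K(b)}\quad\mbox{for all }x\in R.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
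Since $K$ is the polar of the compact convex set $C_K$, the bipolar theorem gives $K^*=[0,1]\,C_K$.

(i) If $\rho_K\neq\gamma_K$, then $0\notin C_K$. Thus $\rho_K$ takes a negative value, so $R$ has nonempty interior. Moreover $\cone(C_K)$ is closed, so it equals $R^*$. Write $b\in B$ as $\lambda y$ with $y\in C_K$. Then $\sigma_K(b)\le\lambda\le\|b\|/\mathrm{dist}(0,C_K)$.

(ii) The set $F=\cconv(E)$ is compact, avoids the origin and generates the cone $R^*$. Hence $N=[1,\infty)F$, and $N$ is closed. A point $e\in E$ has $\sigma_K(e)=1$, so $e=\lambda y$ with $y\in C_K$ and $0\le\lambda\le1$. From $1=\lambda\sigma_K(y)\le\lambda$ we get $e=y$. Thus $F\subset C_K$.

A point $y\in\hat K$ lies in $R^*$, so $y=\sum\mu_ie_i$ with $e_i\in E$ and $\mu_i\ge0$. Then $1=\sigma_K(y)\le\sum\mu_i$, so $y\in N$. Therefore $F\subset C_K\subset F+R^*$, which gives $N=C_K+R^*$, formula~\eqref{eq:rho} and $C_K\subset K^*\cap N$. Finally, if $z\in K^*\cap N$, then $C_K$ contains $\lambda z$ and $\mu z$ for some $\lambda\le1\le\mu$, and hence contains $z$.
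\end{proof}

For $G\subset B\times\R^p$ we write $G_b=\{w\st(b,w)\in G\}$.

\begin{lemma}\label{lem:build}
Let $0<m\le M$, and let $G\subset B\times[m,M]$ be a compact $k$-representable set that projects onto $B$. There is a $k$-representable convex neighborhood $L$ with $\rec(L)=R$ and $\sigma_L(b)=\min G_b$ for all $b\in B$.
\end{lemma}

\begin{proof}
The set
$$Y=\{y\st(y,\tau)\in\cone(G)\mbox{ for some }\tau\le1\}$$
is compact and $k$-representable. It consists of the points $\lambda b$ with $b\in B$ and $0\le\lambda\le1/\min G_b$. Let $L=Y^*$. Then $L^*=Y$, so $\sigma_L$ is the gauge of $Y$, and $\rec(L)$ is the polar of $\cone(Y)=R^*$.
\end{proof}

In view of these lemmas, we need to control $G_b$ at extreme points $b$. Until the end of the proof of Proposition~\ref{prop:ext}, $B\subset\R^n$ can be any nonempty compact $k$-representable set, and $X$ is its set of extreme points. Call $\varphi:X\to\R$ {\em tight} if there is a compact $k$-representable set $G\subset B\times\R$ with $G_b=\{\varphi(b)\}$ for all $b\in X$. Affine functions are tight, and tight functions are bounded and semialgebraic.

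The next lemma allows tight functions as coefficients in a conic system. It uses the linearization of products of Sherali and Adams~\cite{SA} and Lov\'asz and Schrijver~\cite{LS}, with extreme points in the role of $0,1$ points.

\begin{lemma}\label{lem:fiber}
Let $\varphi_1,\ldots,\varphi_r$ be tight and $M>0$. Consider finitely many linear matrix inequalities of size at most $2$ in $w\in[-M,M]^p$, whose coefficients are polynomials in $\varphi_1(b),\ldots,\varphi_r(b)$, and let $Z_b$ be their solution set. There is a compact $k$-representable set $G\subset B\times\R^p$ with $G_b=Z_b$ for all $b\in X$.
\end{lemma}

\begin{proof}
Let $G^i$ witness the tightness of $\varphi_i$, let $s=n+r$, and let
$$H=\{(b,u)\in\R^s\st(b,u_i)\in G^i,\ i=1,\ldots,r\}.$$
For $b\in X$, the only point of $H$ above $b$ is $z(b)=(b,\varphi_1(b),\ldots,\varphi_r(b))$. Since $b$ is extreme in $B$, the point $z(b)$ is extreme in $H$.

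Put $w_0=1$, and let $\delta$ bound the degrees of the given polynomials. For $0\le l\le p$ and each multi-index $\alpha$ with $|\alpha|\le\delta$, introduce a variable $y_{\alpha,l}$ standing for $z^\alpha w_l$. Let $\Theta$ exceed the absolute values of these monomials on $H\times[-M,M]^p$. Impose $z\in H$, $w\in[-M,M]^p$, $y_{0,l}=w_l$, $|y_{\alpha,l}|\le\Theta$, and, for $|\alpha|<\delta$ and all $l$,
\begin{equation}\label{eq:ls}
\Theta\,(1,z)\pm(y_{\alpha,l},\,y_{\alpha+e_1,l},\ldots,y_{\alpha+e_s,l})\in\cone(\{1\}\times H).
\end{equation}
Impose also the given inequalities, with each $z^\alpha w_l$ replaced by $y_{\alpha,l}$. The solution set is compact and $k$-representable. Let $G$ be its projection on $(b,w)$, where $b$ consists of the first $n$ coordinates of $z$.

Fix $b\in X$. If $w\in Z_b$, then $z=z(b)$ and $y_{\alpha,l}=z^\alpha w_l$ give a solution. Conversely, every solution above $b$ has $z=z(b)$, so $(1,z)$ spans an extreme ray of $\cone(\{1\}\times H)$. The two vectors in~\eqref{eq:ls} have their sum on this ray, so both lie on it. Thus $y_{\alpha+e_i,l}=z_iy_{\alpha,l}$. By induction $y_{\alpha,l}=z^\alpha w_l$, and so $w\in Z_b$.
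\end{proof}

In particular, if each $Z_b$ is nonempty and $w_1$ takes a single value $\varphi(b)$ on it, then $\varphi$ is tight. So polynomials in tight functions are tight. The system $w\ge\varphi$, $w\ge-\varphi$, $w^2\le\varphi^2$ shows that $|\varphi|$ is tight whenever $\varphi$ is. Hence maxima and minima of finitely many tight functions are tight.

We now show that roots of polynomials are tight. The recursive subdivision in the proof is the one that defines the virtual roots of Gonz\'alez-Vega, Lombardi and Mah\'e~\cite{GLM}. What we add is a description of each step by matrices of size $2$.

\begin{lemma}\label{lem:root}
Let $P(b,\tau)$ be a polynomial that is monic in $\tau$. There are finitely many tight functions whose values at each $b\in X$ include all real roots of $P(b,\cdot)$.
\end{lemma}

\begin{proof}
The roots are bounded uniformly in $b\in B$. So it suffices to prove the following for each $M>0$, by induction on the degree $D$ of $P$ in $\tau$. There are tight functions $-M=r_0\le\dots\le r_l=M$ such that, for every $b\in X$, the roots of $P(b,\cdot)$ in $[-M,M]$ are among the $r_i(b)$, and neither $P(b,\cdot)$ nor any of its derivatives changes sign on an interval $[r_i(b),r_{i+1}(b)]$.

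The case $D=0$ is trivial. For $D\ge1$, take the functions given by induction for $D^{-1}\partial_\tau P$, and let $a\le c$ be two consecutive ones. From here on we omit the argument $b$. The polynomial $P$ is strictly monotone on $[a,c]$, so $|P|$ has a unique minimizer $r$ there. Inserting $r$ between each such pair completes the induction, provided that $r$ is tight.

The value $P(r)$ is the median of $P(a)$, $0$ and $P(c)$, so it is tight. Therefore so are the Bernstein coefficients $\beta_i$ of
$$q(t)=P(a+(c-a)t)-P(r)=\sum_{i=0}^D\beta_i\binom Di t^i(1-t)^{D-i}.$$
No derivative of $q$ of positive order changes sign on $[0,1]$. Any polynomial with this property has a monotone sequence of Bernstein coefficients. Indeed, the coefficients $D(\beta_{i+1}-\beta_i)$ of $q'$ are monotone by induction on $D$, so they lie between $q'(0)$ and $q'(1)$, which do not have opposite signs.

Consider the following system in $\tau\in[-M,M]$ and $u_0,\ldots,u_{D+1}\in[0,1]$:
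\begin{gather}
u_i^2\le u_{i-1}u_{i+1}\quad(1\le i\le D),\qquad\sum_{i=0}^{D+1}\binom{D+1}iu_i=1,\label{eq:r1}\\
\sum_{i=0}^D\beta_i\binom Diu_i=0,\qquad\sum_{i=0}^D\beta_i\binom Diu_{i+1}=0,\label{eq:r2}\\
\tau=a+(c-a)\sum_{i=0}^D\binom Diu_{i+1}.\label{eq:r3}
\end{gather}
If $t\in[0,1]$ satisfies $a+(c-a)t=r$, then $u_i=t^i(1-t)^{D+1-i}$ and $\tau=r$ form a solution. By Lemma~\ref{lem:fiber}, it remains to show that every solution has $\tau=r$. This is clear if $a=c$. Otherwise, after changing the sign of $q$ if necessary, the $\beta_i$ are nondecreasing, $\beta_0\le0\le\beta_D$ and $\beta_0<\beta_D$.

Suppose first that some $u_i$ is zero. Then \eqref{eq:r1} gives $u_1=\dots=u_D=0$ and $u_0+u_{D+1}=1$, and \eqref{eq:r2} becomes $\beta_0u_0=\beta_Du_{D+1}=0$. So either $u_0=1$ and $q(0)=\beta_0=0$, or $u_{D+1}=1$ and $q(1)=\beta_D=0$. In both cases $\tau=r$.

Suppose now that all $u_i$ are positive. Then \eqref{eq:r2} forces $\beta_0<0<\beta_D$. By~\eqref{eq:r1}, the ratios $\lambda_i=u_{i+1}/u_i$ are nondecreasing. Let $h$ be the first index with $\beta_h\ge0$. By~\eqref{eq:r2},
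$$\sum_{i=0}^D\binom Diu_i\,\beta_i(\lambda_i-\lambda_h)=0.$$
Every term is nonnegative, so $\lambda_0=\lambda_h=\lambda_D$. Thus all the ratios are equal, and $u_i=t^i(1-t)^{D+1-i}$ for some $t\in(0,1)$. Now \eqref{eq:r2} gives $q(t)=0$, and \eqref{eq:r3} gives $\tau=a+(c-a)t=r$.
\end{proof}

\begin{prop}\label{prop:ext}
Let $B$ be a nonempty compact $k$-representable set, $X$ its set of extreme points, and $g:X\to[m,M]$ a semialgebraic function. There is a compact $k$-representable set $G\subset B\times[m,M]$ such that $g(b)\in G_b$ for all $b\in X$, and $G_b=\{g(b)\}$ for all $b$ in a dense subset of $X$.
\end{prop}

\begin{proof}
The graph of $g$ is described by the signs of finitely many polynomials in $(b,\tau)$. For each $b\in X$, one of them vanishes at $\tau=g(b)$ without vanishing for all $\tau$, since otherwise the graph would contain a vertical segment. Dropping leading terms, we obtain finitely many polynomials $\sum_{i=0}^Dc_i(b)\tau^i$ such that, for each $b\in X$, one of them has the root $g(b)$ and has $c_D(b)\ne0$. For that one, $c_D(b)g(b)$ is a root of the monic polynomial
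$$\tau^D+\sum_{i<D}c_i(b)c_D(b)^{D-1-i}\tau^i.$$
By Lemma~\ref{lem:root}, $X$ is therefore covered by finitely many semialgebraic sets
$$S_\nu=\{b\in X\st a_\nu(b)\ne0,\ a_\nu(b)g(b)=r_\nu(b)\},$$
where $a_\nu$ is a polynomial and $r_\nu$ is tight.

Let $U_\nu$ be the interior of $S_\nu$ relative to $X$. The set $S_\nu\setminus U_\nu$ has empty interior in $X$ and is a finite union of locally closed sets, so it is nowhere dense in $X$. Hence $U=\bigcup_\nu U_\nu$ is dense in $X$.

Every open semialgebraic subset of $\R^n$ is a finite union of sets defined by finitely many strict polynomial inequalities~\cite[Theorem 2.7.2]{BCR}. Applying this to the complement of the closure of $X\setminus U_\nu$, we find polynomials $p_{il}$ such that the tight function $v_\nu=\max\{0,\max_i\min_lp_{il}\}$ is nonzero exactly on $U_\nu$. The system
$$m\le\tau\le M,\qquad v_\nu(b)\,(a_\nu(b)\tau-r_\nu(b))=0\quad\mbox{for all }\nu$$
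has the solution $\tau=g(b)$ for every $b\in X$, and no other solution when $b\in U$. Apply Lemma~\ref{lem:fiber}, and intersect the resulting set with $B\times[m,M]$.
\end{proof}

We return to the case where $B$ is a base of $R^*$.

\begin{cor}\label{cor:real}
Let $R\ne\R^n$ be a $k$-representable closed convex cone with nonempty interior. Let $g:X\to[m,M]$ be semialgebraic and lower semicontinuous, with $m>0$. There is a $k$-representable convex neighborhood $L$ with $\rec(L)=R$ and
$$\rho_L(x)=\sup_{b\in X}\frac{\ip xb}{g(b)}\quad\mbox{for all }x\in R.$$
\end{cor}

\begin{proof}
The set $G$ of Proposition~\ref{prop:ext} projects onto $\conv(X)=B$. Let $L$ be given by Lemma~\ref{lem:build}. Then $\sigma_L$ is bounded on $B$, and $\sigma_L\le g$ on $X$, with equality on a dense subset $U$. Let $x\in R$. Since $\ip xb\le0$ on $B$, formula~\eqref{eq:rho} gives
$$\sup_{b\in U}\frac{\ip xb}{g(b)}\le\rho_L(x)\le\sup_{b\in X}\frac{\ip xb}{g(b)}.$$
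The function $b\mapsto\ip xb/g(b)$ is lower semicontinuous, so the two suprema are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:shape}(i), Corollary~\ref{cor:real} applies with $R=\rec(K)$ and $g$ the restriction of $\sigma_K$ to $X$. The resulting $\rho_L$ agrees with $\rho_K$ on $R$ by~\eqref{eq:rho}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hyp}}\label{sec:hyp}

If $L$ is semialgebraic, so is $\rho_L$, by the Tarski--Seidenberg theorem. Conversely, suppose that $\sigma$ is semialgebraic. Write $\sigma=\sigma_C$, where $C$ is compact, convex and semialgebraic. Then $K^*=[0,1]\,C$.

If $0\in C$, then $\sigma=\gamma_K$, and we take $L=K\times[-1,1]$. Its recession cone has empty interior, so Lemma~\ref{lem:shape}(i) gives $\rho_L(x,0)=\gamma_L(x,0)=\sigma(x)$.

Assume that $0\notin C$. Then $R=\rec(K)=\{x\st\gamma_K(x)\le0\}$ is $k$-representable and has nonempty interior, and $R^*=\cone(C)$. For $b\in B$ let
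$$\nu(b)=\max\{\lambda>0\st b\in\lambda C\}.$$
This function is bounded, concave and semialgebraic. We have $\sigma_K\le\nu$ on $B$, because $C\subset K^*$. Every point of $C$ has the form $b/\lambda$ with $0<\lambda\le\nu(b)$, so
\begin{equation}\label{eq:nu}
\sigma(x)=\sup_{b\in B}\frac{\ip xb}{\nu(b)}\quad\mbox{for all }x\in R.
\end{equation}
The supremum does not change if $b$ is restricted to a dense subset of $B$. Indeed, every relative interior point of $C$ is a multiple of a relative interior point of $B$, and $\nu$ is continuous at such points.

Formula~\eqref{eq:nu} involves all points of $B$, whereas~\eqref{eq:rho} involves only extreme points. We use the extra variable to make all points extreme. Choose $\eta>\max_{b\in B}\|b\|^2$ and let
$$B'=\{(b,s)\st b\in B,\ \|b\|^2\le s\le\eta\}.$$
The polar $R'$ of $\cone(B')$ has $(x_0,0)$ in its interior, and $B'$ is the corresponding base of $(R')^*$. It is $k$-representable. Its set $X'$ of extreme points is the union of the two disjoint, relatively open parts $\{(b,\|b\|^2)\st b\in B\}$ and $X\times\{\eta\}$.

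Choose $m,M$ with $0<m\le\sigma_K\le\nu\le M$ on $B$. Define $g(b,s)=\nu(b)$ on the first part of $X'$ and $g=m$ on the second. Let $G\subset B'\times[m,M]$ be given by Proposition~\ref{prop:ext}. By convexity, $G$ contains $B\times\{\eta\}\times\{m\}$. Apply Lemma~\ref{lem:build} to the compact $k$-representable set
$$\{(b,s,\tau)\st\sigma_K(b)\le\tau\le M,\ (b,s,\tau')\in G\mbox{ for some }\tau'\le\tau\}.$$
We obtain a $k$-representable convex neighborhood $L\subset\R^{n+1}$ with $\rec(L)=R'$ and
$$\sigma_L(b,s)=\max\{\sigma_K(b),\ \min G_{(b,s)}\}\quad\mbox{for all }(b,s)\in B'.$$

Thus $\sigma_L(b,s)\ge\sigma_K(b)$, with equality for $s=\eta$. It follows that $L^*$ projects onto $K^*$, that is, $\gamma_L(x,0)=\gamma_K(x)$ for all $x$. If $x\notin R$, this number is positive, so it equals both $\rho_L(x,0)$ and $\sigma(x)$.

If $x\in R$, then $(x,0)\in R'$. We have $\sigma_L(b,s)\le\nu(b)$ on $X'$, and $\sigma_L(b,\|b\|^2)=\nu(b)$ for a dense set of $b\in B$. Comparing~\eqref{eq:rho} for $L$ with~\eqref{eq:nu}, we conclude that $\rho_L(x,0)=\sigma(x)$.\hfill$\square$

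\section{Proofs of Theorems~\ref{thm:soc} and~\ref{thm:size}}\label{sec:size}

We rely on three known results.

\begin{theorem}[Scheiderer {\cite[Theorem 1.3]{Sch24}}]\label{thm:curve}
The closed convex hull of a one-dimensional semialgebraic subset of $\R^p$ can be represented with matrices of size at most $1+\lfloor p/2\rfloor$.
\end{theorem}

\begin{theorem}[Averkov \cite{Ave}; see {\cite[Theorem 2.13]{Sch21}}]\label{thm:ave}
Let $N$ be a closed convex semialgebraic set with an infinite subset $S$. Suppose that for every $j$-element set $T\subset S$, some affine function is nonnegative on $N$, zero on $T$ and positive on $S\setminus T$. Then $N$ is not $j$-representable.
\end{theorem}

\begin{theorem}[Scheiderer \cite{Sch18}]\label{thm:hn}
Some closed convex semialgebraic sets are not semidefinite representable.
\end{theorem}

Examples for Theorem~\ref{thm:hn} are known in $\R^{11}$; see the introduction of~\cite{Sch24} and the references there. Such an example can be taken compact: factor out the lineality space, homogenize, and pass to a compact base of the resulting cone.

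\medskip
\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
We may assume that $\rho_K\ne\gamma_K$. By Lemma~\ref{lem:shape}, $C_K=K^*\cap(\cconv(E)+R^*)$. The set $E$ is a finite union of bounded semialgebraic sets $E_i$ of dimension at most one, each in a subspace of dimension at most $\omega(R)$. Each $\cconv(E_i)$ is a polytope or is covered by Theorem~\ref{thm:curve}, and $\cconv(E)$ is the convex hull of their union. Hence $C_K$ and its support function $\rho_K$ are $\max\{k,j+1\}$-representable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
The set $X$ is a finite union of images of analytic semialgebraic embeddings of Euclidean spaces~\cite[Proposition 2.9.10]{BCR}. One of these images contains $2j$ linearly independent points, since $\omega(R)\ge2j$. Passing a polynomial curve through their preimages, we get an analytic semialgebraic curve $b:\R\to X$ whose span has dimension at least $2j$.

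Take $2j$ linear forms that are linearly independent on this curve. By analyticity their Wronskian is nonzero at some point, which we may take to be $t=0$. Suitable linear combinations give $p_0,\ldots,p_{2j-1}\in\R^n$ with
$$u_i(t):=\ip{p_i}{b(t)}=t^i+O(t^{2j}),\qquad i=0,\ldots,2j-1.$$

Let $I=[-\varepsilon,\varepsilon]$. For each $j$-element set $T=\{t_1,\ldots,t_j\}\subset I$ we seek a function
$$h_T(t)=t^{2j}-\sum_{i=0}^{2j-1}\alpha_i(T)u_i(t)$$
that vanishes on $T$ together with its derivative. Equivalently, its divided differences on the $2j$ initial segments of $(t_1,t_1,\ldots,t_j,t_j)$ must vanish. This is a square linear system in $\alpha(T)$. A divided difference of order $l$ of a function $u$ on $I$ equals $u^{(l)}(\xi)/l!$ for some $\xi\in I$. So, as $\varepsilon\to0$, the matrix of the system tends to the identity and its right-hand side tends to zero, uniformly in $T$.

For small $\varepsilon$, the solution $\alpha(T)$ is therefore unique and uniformly small, and it depends semialgebraically on $T$. In particular we may assume that $h_T^{(2j)}>0$ on $I$. For $t\in I$, the remainder formula for interpolation gives
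$$h_T(t)=\frac{h_T^{(2j)}(\xi)}{(2j)!}\prod_{i=1}^j(t-t_i)^2\quad\mbox{for some }\xi\in I.$$
Hence $h_T>0$ on $I\setminus T$.

Let $x_T=x_0+\sum_i\alpha_i(T)p_i$. For small $\varepsilon$ we have $1/2\le-\ip{x_T}b\le3/2$ for all $T$ and all $b\in B$. The function $g(b)=\inf_T(-\ip{x_T}b)$ is semialgebraic and Lipschitz, and maps $X$ into $[1/2,3/2]$. Since
$$-\ip{x_T}{b(t)}=1-t^{2j}+h_T(t),$$
we have $g(b(t))=1-t^{2j}$ for $t\in I$.

Let $K\in\mathcal K$ be the set given by Corollary~\ref{cor:real} for this $g$, and let
$$N=\cconv\{b/g(b)\st b\in X\}+R^*.$$
The closed convex sets $N$ and $C_K+R^*$ have the same support function, so they are equal. If $\rho_K$ were $j$-representable, then so would be $C_K$, $R=\{x\st\rho_K(x)\le0\}$, and hence $N$. But the affine function $y\mapsto-\ip{x_T}y-1$ is nonnegative on $N$, and at $y_t=b(t)/g(b(t))$, $t\in I$, it takes the value $h_T(t)/g(b(t))$. This is zero exactly when $t\in T$. So the points $y_t$ are distinct, and Theorem~\ref{thm:ave} shows that $N$ is not $j$-representable.
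\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(iii)]
Let $W\subset\R^{11}$ be compact, convex, semialgebraic and not semidefinite representable. The epigraph of $\sigma_W$ is the sum of the vertical ray and the conic hulls of the epigraphs of $\sigma_W$ over the facets of $[-1,1]^{11}$. One of these epigraphs is thus not semidefinite representable. Restricting $\sigma_W$ to the hyperplane of that facet, we get a convex semialgebraic function $\varphi:\R^{10}\to\R$ whose epigraph over $Q=[-1,1]^{10}$ is not semidefinite representable.

Since $X$ contains a smooth manifold of dimension at least $10$, there is an affine map $\pi:\R^n\to\R^{10}$ with $Q\subset\pi(X)$. Choose $c$ so that $g=c-\varphi\circ\pi$ is at least $1$ on $X$, and let $K\in\mathcal K$ be given by Corollary~\ref{cor:real}.

For an affine function $A$ on $\R^{10}$, let $x_A\in\R^n$ be the vector such that $-\ip{x_A}y=A(\pi(y))$ whenever $\ip{x_0}y=-1$. It depends linearly on $A$. We have
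$$\mathcal A:=\{A\st\rho_K(x_A)\le-1\}=\{A\st A\ge c-\varphi\mbox{ on }\pi(X)\},$$
because each of the two conditions implies $x_A\in R$, where the formula of Corollary~\ref{cor:real} holds. If $\rho_K$ were semidefinite representable, then so would be $\mathcal A$, the cone of affine functions nonnegative on $\mathcal A$, and hence the set
$$\{(z,\tau)\in Q\times\R\st A(z)-c+\tau\ge0\mbox{ for all }A\in\mathcal A\}.$$
Every $A\in\mathcal A$ majorizes $c-\varphi$ on $Q$, and $\mathcal A$ contains all affine majorants of the concave function $c-\varphi$ on $\R^{10}$. So this set is the epigraph of $\varphi$ over $Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}]
If $\omega(R)\ge4$, apply Theorem~\ref{thm:size}(ii) with $k=2$. If $\omega(R)\le3$, then $X$ consists of extreme points of finitely many convex semialgebraic sets of dimension at most two. So $d(R)\le1$, and Theorem~\ref{thm:size}(i) applies with $k=2$ and $j\le1$.
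\end{proof}

We now verify example~\eqref{eq:example}. The set is $2$-representable. Without its last constraint it is a cone, whose extreme rays are spanned by $(0,0,0,1)$ and the vectors $(1,t^2,t^4,t^6)$, $t\ge0$. On this cone $y_1y_2\le y_0y_3$, so $y_0+y_3-\sqrt{y_1y_2}$ is positive away from the origin. Thus the set is compact, its polar $K$ is a $2$-representable convex neighborhood, and Lemma~\ref{lem:shape}(ii) applies. The set $E$ consists of $(0,0,0,1)$ and the points
$$e(t)=\frac{(1,t^2,t^4,t^6)}{1-t^3+t^6},\qquad t\ge0.$$
Given $0<t_1<t_2$, some nonzero combination $p$ of $1,t^2,t^3,t^4,t^6$ vanishes to second order at $t_1$ and $t_2$. By Descartes' rule of signs, its five coefficients alternate in sign and it has no other positive root. So we can normalize $p(t)=\alpha_0+\alpha_1t^2+t^3+\alpha_2t^4+\alpha_3t^6$, and then $\alpha_0,\alpha_3>0$ and $p\ge0$ on $[0,\infty)$. The affine function $\sum_i\alpha_iy_i+y_0+y_3-1$ equals $p(t)/(1-t^3+t^6)$ at $e(t)$ and $\alpha_3$ at $(0,0,0,1)$. Hence it is nonnegative on $N=[1,\infty)\,\cconv(E)$. By Theorem~\ref{thm:ave}, $N=C_K+R^*$ is not $2$-representable, and so neither is $\rho_K$.

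\section{An application to cutting planes}\label{sec:cuts}

Let $S\subset\R^n$ be closed with $0\notin S$, and consider the constraints
$$\sum_{i=1}^pr^is_i\in S,\qquad s\ge0.$$
A sublinear function $\psi:\R^n\to\R$ is {\em valid} if these constraints imply $\sum_i\psi(r^i)s_i\ge1$ for every choice of $p$ and $r^1,\ldots,r^p$. Equivalently, $\psi\ge1$ on $S$. It is {\em minimal} if no other valid sublinear function lies below it. In the integer programming model discussed in~\cite{BCZ}, minimal valid functions are maxima of finitely many linear functions~\cite{BCCZ}. General closed sets $S$ are studied in~\cite{CCDLM}.

Take a reverse convex constraint, $S=\R^n\setminus\intr(K)$, where $K$ is a convex neighborhood. The gauge $\gamma_K$ is valid and gives the classical intersection cut of Tuy~\cite{Tuy} and Balas~\cite{Bal}. A valid sublinear function $\psi\le\gamma_K$ will be called a {\em strengthening} of this cut.

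\begin{cor}
For every $n\ge4$ there is a $2$-representable convex neighborhood $K\subset\R^n$ such that every $2$-representable strengthening of the intersection cut has a different $2$-representable strengthening below it. In particular, none of them is minimal. For $n\ge12$ there is a $2$-representable $K$ for which the same holds for semidefinite representable strengthenings.
\end{cor}

\begin{proof}
Let $\psi$ be a strengthening. Then $\psi\le1$ on $K$. If $x\notin K$, then $\lambda x\in S$ for some $\lambda\in(0,1)$, so $\psi(x)>1$. Thus $K=\{x\st\psi(x)\le1\}$, and $\psi\ge\rho_K$ by~\cite{BCZ}. Conversely, every sublinear function between $\rho_K$ and $\gamma_K$ is a strengthening.

Choose $K$ by Theorem~\ref{thm:soc} or Theorem~\ref{thm:size}(iii), respectively, with $k=2$ and $R$ the Lorentz cone. If $\psi=\sigma_C$ is a representable strengthening, with $C$ compact and convex, then $\psi\ne\rho_K$. So $\psi(\bar x)>\rho_K(\bar x)$ for some $\bar x$. The set $\{y\in C\st\ip{\bar x}y\le\rho_K(\bar x)\}$ is representable, contains $\hat K$, and is strictly smaller than $C$. Its support function is the required strengthening.
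\end{proof}

\end{document}
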